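# The Limits of Forgetting Learning When Library Pairs Recur

Claude

*Autonomous unpublished manuscript*

Forgetting learning lets a bidirectional associative memory (BAM) with layers of order $n$ keep on the order of $n/\log n$ recent items, provided that no item is presented twice. We ask how much of this guarantee survives when independent random pairs recur according to an arbitrary schedule fixed in advance. Let $k=n^\gamma$ with $1/2<\gamma<1$. We prove that the best probability with which a local rule can guarantee each of the last $k$ items to be a strict fixed point tends to $1/(2\gamma)$. The upper bound covers every rule in which a weight depends only on the histories of its two neurons and on shared randomness. It is attained by forgetting learning with random, heavy-tailed gains. No deterministic local rule guarantees a probability above $1/2+o(1)$.

## 1 Introduction

A BAM (Kosko 1988) has a layer $F_X$ of $n$ neurons, a layer $F_Y$ of $p$ neurons, and a $p\times n$ connection matrix $W=(w_{ji})$. We take $p=rn$ with $r>0$ constant. The library pairs $(X_a,Y_a)$, $a=1,2,\ldots$, have independent equiprobable $\pm1$ components $x_{ia}$ and $y_{ja}$. Pair $a$ is *stored* if

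$$y_{ja}(WX_a)_j>0\ \text{ for all } j,\qquad x_{ia}(W^TY_a)_i>0\ \text{ for all } i. \tag{1.1}$$

The inequalities are strict so that the zero matrix stores nothing.

A *schedule* $\sigma=(\sigma_1,\ldots,\sigma_t)$ lists the pairs in order of presentation. Leung and Chan (1997) asked for a rule that is local, incremental, and bounded, and they analyzed

$$W_t=\alpha_fW_{t-1}+Y_{\sigma_t}X_{\sigma_t}^T,\qquad W_0=0. \tag{1.2}$$

For $\sigma_h=h$ and a suitable $\alpha_f$, they showed that each of about $\min(n,p)/(2e\log\min(n,p))$ most recent pairs is stored with probability tending to one. They concluded that the BAM can serve as a short-term memory of its environment.

An environment, however, repeats itself. Under the schedule $(1,2,2,\ldots,2)$ of length $k$, equation 1.2 gives pair 2 at least $k-1$ times the coefficient of pair 1. Pair 1 is then lost whenever $|X_1^TX_2|\ge n/(k-1)$ and $Y_1\ne\pm Y_2$. This happens with probability tending to one if $k/\sqrt n\to\infty$, for every $\alpha_f\in(0,1)$.

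Such interference is known for particular rules. Edalat (2013) studied multiply stored patterns in the Hopfield network. Cabannes et al. (2024) and Kim et al. (2026) found a square-root barrier for outer products weighted by frequency, with a winner-take-all readout. The schemes that they prove to escape it use the identity of an item, the output error, or an operation on the whole matrix. A single connection has access to none of these. Connections with bounds or hidden states have been analyzed mainly for streams of fresh patterns (Nadal et al. 1986; Parisi 1986; Lahiri and Ganguli 2013; Benna and Fusi 2016). To our knowledge, the best performance of local learning under repetition has not been determined.

We call a rule *local* if

$$w_{ji}=F_{ji}\big(x_{i\sigma_1},\ldots,x_{i\sigma_t};\ y_{j\sigma_1},\ldots,y_{j\sigma_t};\ \omega\big). \tag{1.3}$$

The real functions $F_{ji}$ are arbitrary and may depend on $n$, $p$, $t$, and the intended span $k$. The random seed $\omega$ is shared by all connections and is independent of the library. A rule without a seed is *deterministic*. The rule is not told the schedule, and the schedule depends on neither the library nor the seed. Equation 1.3 permits any nonlinearity, any number of hidden states, and unlimited precision. It excludes feedback from the field $WX$.

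Our first result is that a local rule can pass the square-root barrier. Fix $\rho\in[1/2,1)$. Let $\zeta_1,\zeta_2,\ldots$ be independent stable variables with $Ee^{\lambda\zeta_h}=\exp(\lambda^{1/\rho})$ for $\lambda\ge0$. Consider

$$W_t=\Big(1-\frac1k\Big)W_{t-1}+g_tY_{\sigma_t}X_{\sigma_t}^T,\qquad g_t=\zeta_t\mathbf 1\{|\zeta_t|\le n\},\qquad W_0=0. \tag{1.4}$$

This rule is local and incremental, and its weights never exceed $nk$ in magnitude.

**Theorem 1.** *Let $\rho\in[1/2,1)$ be fixed and $2\le k=o\big((n/\log n)^{1/(2\rho)}\big)$. Under equation 1.4, each pair occurring among the last $k$ presentations is stored with probability at least $\rho-o(1)$, uniformly over all times and schedules.*

For example, reliability $2/3$ is available for a span of nearly $n^{3/4}$. Our main result is that the exponent $1/(2\rho)$ cannot be improved, and that randomness is needed to reach it.

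**Theorem 2.** *Let $k=n^{\gamma+o(1)}$ with $\gamma>1/2$ fixed. For every local rule, there is a schedule of length $k$, containing $O(\log^5n)$ distinct pairs, such that one of these pairs is stored with probability at most*

$$\frac1{2\gamma}+o(1).$$

*For deterministic local rules, the statement also holds with the bound $1/2+o(1)$. The error terms are uniform over rules.*

Section 2 proves theorem 1. Section 3 proves theorem 2 and draws two corollaries. Section 4 concludes.

## 2 Properties of Forgetting Learning with Random Gains

The following notations and facts are used:

- Logarithms are natural, and $C$ denotes a constant that may change from line to line.
- We write $\beta=1/\rho\in(1,2]$ and $\alpha=1-1/k$.
- The stable variable $\zeta$ has a density, $P(\zeta>0)=\rho$, $E|\zeta|<\infty$, and $E\min(\zeta^2/x^2,1)\le Cx^{-\beta}$ for $x>0$. For $c_h\ge0$, the sum $\sum c_h\zeta_h$ has the law of $(\sum c_h^\beta)^{\rho}\zeta$ (see Bertoin 1996, chapters VII and VIII).

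Stable multipliers are a standard tool for sketching data streams (Indyk 2006), and Li (2009) used maximally skewed ones. Here they make $m$ presentations weigh about $m^\rho$, while the total stays positive with probability $\rho$.

The first lemma is the Chernoff argument of Leung and Chan (1997), with general coefficients.

**Lemma 1.** *Let $W=\sum_bq_bY_bX_b^T$ with fixed real $q_b$ and $q_a>0$. The probability that pair $a$ is not stored is at most*

$$(n+p)\exp\{-\min(n,p)\,q_a^2/(2\|q\|_2^2)\}.$$

**Proof of Lemma 1.** We have $y_{ja}(WX_a)_j=nq_a+\sum_{b\ne a}\sum_iq_b\,y_{ja}y_{jb}x_{ia}x_{ib}$. The signs in the double sum are independent and equiprobable. Apply Hoeffding's inequality, treat the other layer in the same way, and take a union bound. ∎

**Lemma 2.** *Let $q$ be the coefficient vector produced by equation 1.4 under the assumptions of theorem 1. Let $a$ occur among the last $k$ presentations. If $\epsilon\to0$ and $n\epsilon\to\infty$, then*

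$$P\big(q_a\ge\epsilon,\ \|q\|_2\le k^\rho/\epsilon\big)\ge\rho-o(1).$$

**Proof of Lemma 2.** First omit the truncation in equation 1.4. Then $q_b$ has the law of $m_b^\rho\zeta$, where $m_b=\sum_{h:\sigma_h=b}\alpha^{\beta(t-h)}$. Since $m_a^\rho\ge\alpha^{k-1}\ge1/e$, we have $P(q_a\ge2\epsilon)\ge\rho-o(1)$. Since $\sum_bm_b\le k$,

$$P(\|q\|_2>x)\le\sum_bE\min(q_b^2/x^2,1)\le Ckx^{-\beta}.$$

This tends to zero at $x=k^\rho/(2\epsilon)$.

The probability that one of the last $\lceil k\log^2n\rceil$ gains is truncated is $O(kn^{-\beta}\log^2n)=o(1)$. Truncating older gains changes $q$ by at most $Cke^{-\log^2n}$ in expected $\ell_1$ norm. Thus truncation changes $q$ by at most $1/n$ with probability $1-o(1)$. ∎

To prove theorem 1, take $\epsilon=(k^{2\rho}\log n/n)^{1/8}$ and condition on the gains. On the event of lemma 2, lemma 1 bounds the failure probability by

$$(n+p)\exp\{-\min(1,r)\log n/(2\epsilon^4)\}\to0.$$

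Thus theorem 1 holds. ∎

## 3 Limits of Local Learning

We use a random schedule in which the logarithms of the multiplicities are spread almost evenly between $0$ and $\log k$. On this schedule, the signal that any local rule gives a pair is nearly a sum over its presentations. A random walk identity then limits the fraction of pairs with a usable signal to $\log\sqrt n/\log k$. Finally, we show that the fraction stored is no larger.

### 3.1 Notations and Known Facts

Put $\theta=\log^4n$. We identify a schedule with the partition of its positions into *blocks*, one for each pair. The Ewens($\theta$) law on partitions of an $m$-element set gives probability proportional to $\prod_A\theta(|A|-1)!$, the product being over blocks. If $x$ assigns independent equiprobable signs to the blocks of $\sigma$, then $x_\sigma$ denotes the resulting word of signs.

We use three standard properties (Blackwell and MacQueen 1973; Pitman 2006):

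- **(E1)** Restrictions of an Ewens($\theta$) partition are Ewens($\theta$). A nonempty set $A$ is a block with probability $\theta\int_0^1\delta^{|A|-1}(1-\delta)^{m-|A|+\theta-1}d\delta$. Given this, the rest of the partition is Ewens($\theta$).
- **(E2)** The number of blocks is a sum of independent indicators with means $\theta/(\theta+s)$, $0\le s<m$.
- **(E3)** Let $u=x_\sigma$ and $u'=x'_\sigma$ for independent $x,x'$. The pairs $(u_s,u'_s)$ are conditionally independent with a common law $\pi$, where $\pi$ is Dirichlet with four parameters $\theta/4$.

We parametrize laws on two signs by $\pi(z,z')=(1+zb+z'b'+zz'c)/4$. In (E3), each of $b,b',c$ has density proportional to $(1-x^2)^{\theta/2-1}$. Hence

$$P\big(\max(|b|,|b'|,|c|)>\eta\big)\le C\sqrt\theta\,e^{-(\theta/2-1)\eta^2}. \tag{3.1}$$

We also use three published results:

- **Spitzer–Baxter identity** (Feller 1971, section XVIII.3). Let $Z_l$ be a real random walk started at zero, and let $\tau$ be the first $l$ with $Z_l>0$. For $\lambda>0$,
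$$-\log\big(1-E[e^{-\lambda Z_\tau};\tau<\infty]\big)=\sum_{l\ge1}\frac1lE[e^{-\lambda Z_l};Z_l>0].$$
- **Hypercontractivity** (O'Donnell 2014, chapter 10). Let $\phi$ be a function of independent signs, each value having probability at least $1/4$. Let $\hat\phi(S)$ be its coefficients in the orthonormal product basis. For $0<\epsilon<1$, we have $\sum_S(\epsilon/4)^{|S|}\hat\phi(S)^2\le\|\phi\|_{1+\epsilon}^2$.
- **Esseen's inequality** (Esseen 1968). For independent symmetric $U_i$ and $\ell\ge1$,
$$P\Big(\big|\sum U_i\big|\le\ell\Big)\le C\ell\Big(\sum E\min(U_i^2,1)\Big)^{-1/2}.$$

### 3.2 The Number of Pairs with a Signal

We begin with an estimate for a harmonic renewal measure (cf. Greenwood et al. 1982). We need it uniformly in the step distribution.

**Lemma 3.** *For every random walk and every $H\ge e^4$,*

$$\sum_{l\ge1}\frac1lP(1\le Z_l\le H)\le\log H+2\log\log H+C.$$

**Proof of Lemma 3.** The function $\psi(\lambda)=1-E[e^{-\lambda Z_\tau};\tau<\infty]$ is concave and positive for $\lambda>0$. Hence $\psi(\lambda)/\psi(\lambda')\le\lambda/\lambda'$ for $\lambda>\lambda'>0$. The Spitzer–Baxter identity gives

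$$\sum_l\frac1lE[e^{-\lambda'Z_l}-e^{-\lambda Z_l};Z_l>0]\le\log(\lambda/\lambda').$$

Take $\lambda=\log H$ and $\lambda'=1/(H\log H)$. The integrand is nonnegative, and it is at least $1-2/\log H$ on $[1,H]$. ∎

For the next two lemmas, let $J$ have $m\le k$ elements and let $\sigma$ be Ewens($\theta$) on $J$. Let $\Phi:\{\pm1\}^J\to[-n,n]$ be arbitrary, and put $M=1+E\Phi(x_\sigma)^2$.

For $B\subseteq J$, let $u^{B,\xi}$ be the word $u=x_\sigma$ with its entries in $B$ overwritten by a single fresh equiprobable sign $\xi$. Define

$$\mu(B)=E\big[\xi\,\Phi(u^{B,\xi})\mid\sigma\big],\qquad d_s=\mu(\{s\}).$$

Thus $\mu(B)$ is the *signal* that $B$ would have if it were made into a block. It depends on $\sigma$ only through the restriction to $J\setminus B$, and $\mu(\emptyset)=0$. Let $B_\delta$ contain each position independently with probability $\delta$, independently of $\sigma$.

**Lemma 4.** *For $0\le\delta\le1/\theta$,*

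$$E\Big(\mu(B_\delta)-\sum_{s\in B_\delta}d_s\Big)^2\le C\theta^2M\delta^2.$$

*Also, $E\sum_sd_s^2+E(\sum_sd_s)^2\le C\theta^2M$.*

**Proof of Lemma 4.** Let $G(\pi)$ be the mean of $\Phi(u)\Phi(u')$ when the pairs $(u_s,u'_s)$ are independent with law $\pi$. It is a polynomial in $(b,b',c)$, and subscripts will denote its derivatives. For independent equiprobable signs $\xi,\xi'$, put

$$A_1\pi=(1-\delta)(b,b',c)+\delta(\xi,\xi',\xi\xi'),$$
$$A_2\pi=(1-\delta)(b,b',c)+\delta(\xi,b',\xi b').$$

These are the laws of a position after both words, or only the first, are overwritten on $B_\delta$. Each product of two signals can be computed from two independent sign assignments, using (E3). First,

$$E\mu(B_\delta)^2=f_1(\delta):=E[\xi\xi'G(A_1\pi)].$$

Here $f_1(0)=0$ and $f_1'(0)=Q:=EG_c(\pi)$.

Next, $E[\mu(B_\delta)\sum_{s\in B_\delta}d_s]=\delta\sum_sE[\mu(B_\delta\cup\{s\})d_s]$. In the term indexed by $s$, average over $\xi'$ with the weight $\xi\xi'$. Position $s$ then carries the signed measure $(\xi z'+zz')/4=(\xi\partial_{b'}+\partial_c)\pi(z,z')$, and the other positions carry $A_2\pi$. By the product rule,

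$$E\Big[\mu(B_\delta)\sum_{s\in B_\delta}d_s\Big]=\delta f_2(\delta),\qquad f_2(\delta):=E[(\xi G_{b'}+G_c)(A_2\pi)].$$

The same computation at $\delta=0$ gives $E\sum_sd_s^2=f_2(0)=Q$.

In $E[d_sd_{s'}]$ with $s\ne s'$, position $s$ carries $(\partial_b+b'\partial_c)\pi$ and position $s'$ carries $(\partial_{b'}+b\partial_c)\pi$. Therefore

$$Q':=E\sum_{s\ne s'}d_sd_{s'}=E[G_{bb'}+bG_{bc}+b'G_{b'c}+bb'G_{cc}].$$

The mean square in the lemma equals

$$[f_1(\delta)-\delta Q]-2\delta[f_2(\delta)-Q]+\delta^2Q'.$$

It remains to bound $Q$, $Q'$, $f_1''$, and $f_2'$ in absolute value by $C\theta^2M$ on $[0,1/\theta]$.

Fix $\xi,\xi'$. Each of these quantities consists of boundedly many terms $E[R(\pi)(\partial G)(A\pi)]$. Here $R$ is a polynomial of degree at most two with bounded coefficients, $\partial$ has order at most two, and $A$ is $A_1$, $A_2$, or the identity. The linear part of $A$ has a bounded inverse, so $(\partial G)\circ A$ is a bounded combination of derivatives of $G\circ A$.

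Let $\pi_*$ be the smallest of the four probabilities. The Dirichlet density $f$, extended by zero, is twice continuously differentiable. Its derivatives of order at most two are bounded by $C\theta^2f/\pi_*^2$. Integration by parts therefore bounds each term by

$$C\theta^2E\big[|G(A\pi)|/\pi_*^2\big]. \tag{3.2}$$

We have $|G(A\pi)|\le n^2$ and $E\pi_*^{-4}\le C$. By equation 3.1 and the Cauchy–Schwarz inequality, the event $\pi_*<1/8$ contributes $o(1)$ to the expectation.

On its complement, $|b|,|b'|\le1/2$. Let $N(b)$ be the mean of $\Phi^2$ under independent signs of mean $b$, so that $EN(b)\le M$. Then $2|G(A\pi)|\le N(b_A)+N(b'_A)$, where $b_A$ is $b$ or $(1-\delta)b+\delta\xi$, and similarly for $b'_A$. These changes of variable move a point by at most $2/\theta$. The logarithm of the density of $b$ has derivative $O(\theta)$ on $[-3/4,3/4]$. Hence $E[N(b_A);|b|\le1/2]\le CM$, and the same holds for $b'_A$. Thus expression 3.2 is at most $C\theta^2M$. ∎

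**Lemma 5.** *The expected number of blocks $A$ of $\sigma$ with $\mu(A)\ge1$ is at most*

$$\tfrac12\theta\log M+O(\theta\log\log n).$$

**Proof of Lemma 5.** By (E1), the expected number is at most

$$\theta\int_0^1P(\mu(B_\delta)\ge1)\,\frac{d\delta}\delta.$$

The probability is at most $\min(1,m\delta)$. The ranges $\delta<\theta/m$ and $\delta>1/\theta$ therefore contribute $O(\log\theta)$ to the integral.

In the remaining range, write $\delta=1-e^{-\lambda}$ and $B_\delta=\{s:N_s\ge1\}$, with independent Poisson($\lambda$) variables $N_s$. Each $N_s-\mathbf 1\{N_s\ge1\}$ has mean and variance $O(\delta^2)$. Lemma 4 gives

$$E\Big(\mu(B_\delta)-\sum N_sd_s\Big)^2\le C\theta^2M\delta^2,\qquad E\Big(\sum N_sd_s\Big)^2\le C\theta^2M.$$

Put $L=\theta\sqrt M\log n$. By Chebyshev's inequality, outside an event of probability $O(\log^{-2}n)$,

$$\Big|\mu(B_\delta)-\sum N_sd_s\Big|\le L\delta,\qquad\Big|\sum N_sd_s\Big|\le L,\qquad\frac{m\delta}2\le\sum N_s\le2m\delta.$$

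The exceptional events contribute $o(1)$ to the integral, since $\log m=O(\log n)$. Outside them, $\mu(B_\delta)\ge1$ implies

$$1\le\sum_sN_s(d_s+2L/m)\le2L.$$

Given $\sigma$, this sum is a random walk $Z_l$ evaluated at an independent Poisson($m\lambda$) time. Its steps are uniform on the list $(d_s+2L/m)_{s\in J}$. Now $d\delta/\delta\le d\lambda/\lambda$, and for $l\ge1$,

$$\int_0^\infty e^{-m\lambda}\frac{(m\lambda)^l}{l!}\frac{d\lambda}\lambda=\frac1l.$$

The remaining contribution is thus at most $\sum_ll^{-1}P(1\le Z_l\le2L)$. Apply lemma 3 conditionally on $\sigma$, using $M\le1+n^2$. ∎

### 3.3 Magnitude of the Weights

We now take a local rule and fix its seed. All estimates will be uniform in the rule and the seed. Let $\sigma$ be Ewens($2\theta$) on $\{1,\ldots,k\}$, with $D$ blocks. By (E2), with probability $1-o(1)$,

$$D=(2+o(1))\,\gamma\theta\log n. \tag{3.3}$$

Call such schedules *typical*.

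The rule has finitely many possible inputs. Replacing zero weights by a sufficiently small positive number therefore preserves every strict inequality in equation 1.1, and we may assume that no weight is zero.

Fix a neuron $j$ of $F_Y$. Write $w_i=w_{ji}$, $y=(y_{ja})_{a\le D}$, and $v=y_\sigma$. Let $J_+$ and $J_-$ be the sets of positions where $v$ is $+1$ and $-1$. A signed partition has probability proportional to $\prod_A\theta(|A|-1)!$. Hence, given $v$, the partitions of $J_+$ and $J_-$ are independent and Ewens($\theta$).

Fix a large constant $K$. Until the end of the proof, $o(1)$ refers to $n\to\infty$ with $K$ fixed, and $C$ does not depend on $K$. Multiplying row $j$ by a positive function of $v$ does not change the output of neuron $j$. By continuity, we can choose this factor so that

$$E\Big[\sum_i\min(w_i^2,1)\,\Big|\,v\Big]=K. \tag{3.4}$$

Let $E_X$ denote expectation over the components $x_{ia}$. Put $V=E_X\sum_i\min(w_i^2,1)$, a function of $\sigma$ and $y$. Call $y$ *regular* for $\sigma$ if $K/2\le V\le2K$.

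**Lemma 6.** *With probability $1-o(1)$, $y$ is regular for $\sigma$.*

**Proof of Lemma 6.** Condition on $v$. Let $\phi(u)\in[0,1]$ be the average over $i$ of $\min(w_i^2,1)$, each weight being evaluated at the input word $u$. Then $E\phi(x_\sigma)=K/n$ and $EV^2=n^2E[\phi(x_\sigma)\phi(x'_\sigma)]$.

Apply (E3) separately on $J_+$ and $J_-$, and put $\eta=\log^{-7/5}n$. By equation 3.1, all six parameters lie in $[-\eta,\eta]$ except with probability $o(n^{-2})$. Given parameters in this box, every pair $(u_s,u'_s)$ has correlation at most $2\eta$ in magnitude. Expand $\phi(u)$ and $\phi(u')$ in their respective product bases. The Cauchy–Schwarz inequality and hypercontractivity give

$$E[\phi(u)\phi(u')\mid\text{parameters}]\le\|\phi(u)\|_{1+8\eta}\|\phi(u')\|_{1+8\eta}\le(\bar\phi\,\bar\phi')^{1/(1+8\eta)}.$$

Here $\bar\phi$ and $\bar\phi'$ are the conditional means. The first depends only on the two parameters $b$, and the second only on the two parameters $b'$.

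On the box, the logarithm of each Dirichlet density is

$$\text{const}-(\theta/2-2)(b^2+b'^2+c^2)+O(\theta\eta^3),$$

and $\theta\eta^3\to0$. The law conditioned on the box is therefore within a factor $1+o(1)$ of a product law. It follows that $E[\bar\phi\bar\phi';\text{box}]\le(1+o(1))(K/n)^2$. Since $\eta\log n\to0$, Jensen's inequality yields $EV^2\le K^2+o(1)$. Since $EV=K$, the lemma follows. ∎

Let $\bar w_i$ be $w_i$ clipped to $[-1,1]$. Define the signal and the noise of pair $a$ at neuron $j$ by

$$\mu_a=y_a\sum_iE_X[\bar w_ix_{ia}],\qquad\nu_a=\sum_iw_ix_{ia}-y_a\mu_a.$$

Given $v$, let $\Phi(u)$ be the sum of the clipped weights evaluated at the word $u$. Then $|\Phi|\le n$, and $E[\Phi(x_\sigma)^2\mid v]\le nK$ by equation 3.4.

Condition on the partition of $J_-$, average $\Phi$ over the signs of its blocks, and apply lemma 5 on $J_+$. The resulting $M$ has mean at most $1+nK$. Do the same for $-\Phi$ with $J_+$ and $J_-$ exchanged. By Jensen's inequality, the expected number of pairs with $\mu_a\ge1$ is at most $(1+o(1))\theta\log n$. If $a$ is uniform among the $D$ pairs, equation 3.3 gives

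$$P(\mu_a\ge1)\le\frac1{2\gamma}+o(1). \tag{3.5}$$

### 3.4 From Signals to Fixed Points

The noise need not be Gaussian, and it may be correlated between neurons. What we can show is that its law hardly depends on the pair being recalled.

Fix a typical $\sigma$ and two regular vectors $y,y'$, possibly equal. Primes mark quantities computed from $y'$ with the same $x_{ia}$. Let $x_{i0}$ be fresh equiprobable signs, which we include in $E_X$. Put $\nu_0=\sum_iw_ix_{i0}$ and $\ell=K^{2/5}$.

**Lemma 7.** *Let $\Psi:\mathbb R^2\to[-1,1]$ have continuous derivatives of order $d$ bounded by $C\ell^{-d}$ for $d=1,2,3$. Then*

$$\frac1D\sum_{a=1}^D\big|E_X\Psi(\nu_a,\nu'_a)-E_X\Psi(\nu_0,\nu'_0)\big|\le CK^{-1/5}+o(1).$$

**Proof of Lemma 7.** Put $\mathbf w_i=(w_i,w'_i)$, and use the maximum norm. These vectors are independent over $i$. Let $H=\{i:|\mathbf w_i|>1\}$ and

$$V_i=E_X\min(|\mathbf w_i|^2,1),\qquad\mathbf m_{ia}=E_X[\bar{\mathbf w}_ix_{ia}],\qquad\mathbf e_{ia}=E_X[\bar{\mathbf w}_ix_{ia};i\in H].$$

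Then $P(i\in H)\le V_i$ and $\sum_iV_i\le4K$.

We first treat the small weights by Lindeberg's replacement method. We have $(\nu_a,\nu'_a)=\sum_iU_i$ with $U_i=\mathbf w_ix_{ia}-\mathbf m_{ia}$. One index at a time, replace $U_i$ by

$$\tilde U_i=\begin{cases}\mathbf w_ix_{ia},&i\in H,\\ \mathbf w_ix_{i0},&i\notin H.\end{cases}$$

The event $i\in H$ contributes an error of at most $CV_i|\mathbf m_{ia}|$. On its complement, expand $\Psi$ to second order about the sum of the other terms. The restricted first moments differ by $\mathbf m_{ia}P(i\in H)-\mathbf e_{ia}$. The restricted second moments differ by $O(|\mathbf m_{ia}|^2+|\mathbf e_{ia}|)$. The restricted third absolute moments are $O(V_i)$. The error of one replacement is thus at most

$$C\big(V_i|\mathbf m_{ia}|+|\mathbf m_{ia}|^2+|\mathbf e_{ia}|+V_i\ell^{-3}\big). \tag{3.6}$$

Bessel's inequality gives $\sum_a|\mathbf m_{ia}|^2\le2V_i$. For any fixed signs $\epsilon_a$, Hoeffding's inequality gives $|D^{-1}\sum_a\epsilon_ax_{ia}|\le D^{-1/4}$ except with probability $2e^{-\sqrt D/2}$. Taking for $\epsilon_a$ the signs of either coordinate of $\mathbf e_{ia}$, we obtain

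$$\frac1D\sum_a|\mathbf e_{ia}|\le2V_iD^{-1/4}+4e^{-\sqrt D/2}.$$

Since $D\ge\log^4n$, expression 3.6, summed over $i$ and averaged over $a$, is at most $CK\ell^{-3}+o(1)=CK^{-1/5}+o(1)$.

We next treat the large weights. For $\xi\in\{\pm1\}^H$, let $\Gamma(\xi)$ be the mean, over the fresh signs only, of

$$\Psi\Big(\sum_{i\in H}\mathbf w_i\xi_i+\sum_{i\notin H}\mathbf w_ix_{i0}\Big).$$

The random function $\Gamma$ does not depend on $a$. Write $x_{Ha}=(x_{ia})_{i\in H}$. For suitable fixed signs $\epsilon_a$, the remaining average error equals

$$E_X\sum_{\xi}\Gamma(\xi)\,\frac1D\sum_a\epsilon_a\big(\mathbf 1\{x_{Ha}=\xi\}-2^{-|H|}\big).$$

Apply Hoeffding's inequality with a union bound over all sets of size at most $K^2$ and all sign vectors on them. With probability $1-o(1)$, all the corresponding inner averages are at most $D^{-1/4}$ in magnitude. Also $P(|H|>K^2)\le4/K$, and the sum over $\xi$ is always at most 2 in magnitude. The remaining error is therefore at most $8/K+2^{K^2}D^{-1/4}+o(1)=8/K+o(1)$. ∎

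With equation 3.5 and lemmas 6 and 7, we can prove theorem 2.

Let $\chi$ be a fixed smooth, odd, nondecreasing function that equals 1 on $[1,\infty)$. Put $z_a=\chi(\nu_a/\ell)$, a smoothed sign of the noise. By symmetry, $E_Xz_0=0$. For regular $y$, Esseen's inequality gives $E_X(1-z_0^2)\le CK^{-1/10}$.

From now on, $E$ and $P$ also average over $\sigma$, a uniform pair $a\le D$, and a uniform neuron $j$. Apply lemmas 6 and 7 to $z_a$, to $z_a^2$, and to $z_az'_a$. For some $\varepsilon=CK^{-1/10}+o(1)$, they give

$$E|E_Xz_a|\le\varepsilon,\qquad E(1-z_a^2)\le\varepsilon,\qquad E\big(E_y[y_az_a]\big)^2\le\varepsilon. \tag{3.7}$$

For the third bound, write its left side as $E[y_ay'_az_az'_a]$ with $y'$ an independent copy of $y$. Replace $E_X[z_az'_a]$ by $E_X[z_0z'_0]$, which does not depend on $a$. Then use $E_{y,y'}|D^{-1}\sum_ay_ay'_a|\le D^{-1/2}$.

Let $\mathcal R$ be the event that neuron $j$ satisfies its inequality in equation 1.1 for pair $a$. Let $\mathcal E$ be the event that all other neurons of $F_Y$ do. Storage implies $\mathcal E$. The events $\mathcal E\setminus\mathcal R$ are disjoint for different $j$, so $P(\mathcal E\setminus\mathcal R)\le1/p$.

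By locality, $\mathcal E$ does not depend on $y$. The third bound in equation 3.7 therefore gives

$$P(\mathcal E)\le E[(1-y_az_a);\mathcal E]+\sqrt\varepsilon. \tag{3.8}$$

On $\mathcal R\cap\{\mu_a<1\}$ we have $y_a\nu_a>-1$. For large $K$ this implies $y_az_a\ge-1/2$, and so

$$1-y_az_a\le2(1-z_a^2). \tag{3.9}$$

The signal $\mu_a$ does not depend on the $x_{ia}$. Hence the first bound in equation 3.7 gives $E[(1-y_az_a);\mu_a\ge1]\le P(\mu_a\ge1)+\varepsilon$.

Cover $\mathcal E$ by the three events $\{\mu_a\ge1\}$, $\mathcal R\cap\{\mu_a<1\}$, and $\mathcal E\setminus\mathcal R$. Since $0\le1-y_az_a\le2$, equations 3.5 and 3.7–3.9 yield

$$P(a\text{ is stored})\le\frac1{2\gamma}+3\varepsilon+\sqrt\varepsilon+\frac2p+o(1).$$

This holds for every seed, and the law of $(\sigma,a)$ does not depend on the seed. Average over the seed and choose a typical schedule and a pair with the smallest storage probability. Letting $n\to\infty$ and then $K\to\infty$ proves the first statement.

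For the second statement, suppose that for some $\kappa>0$ and infinitely many $n$, a deterministic rule stores each pair of each typical schedule with probability at least $1/2+\kappa$. Given $\sigma,a,j$, the events $\mathcal E$ and $\{\mu_a<1\}$ are independent. Thus

$$P(\mathcal R,\ \mu_a<1)\ge(\tfrac12+\kappa)P(\mu_a<1)-o(1).$$

On the same event, equation 3.9 gives $1\le(1+y_az_a)/2+(1-z_a^2)$. By equation 3.7,

$$P(\mathcal R,\ \mu_a<1)\le\tfrac12P(\mu_a<1)+2\varepsilon.$$

Together with equation 3.5, these give $\kappa(1-1/(2\gamma))\le2\varepsilon+o(1)$. This is false for large $K$ and $n$, and theorem 2 is proved. ∎

Let $R(n,k)$ be the supremum, over local rules, of the storage probability guaranteed to each pair among the last $k$ presentations, at all times and under all schedules. Theorems 1 and 2 determine its limit.

**Corollary 1.** *If $k=n^{\gamma+o(1)}$ with $0<\gamma<1$, then*

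$$R(n,k)\to\min\Big(1,\frac1{2\gamma}\Big).$$

*At the span $k=\lfloor\min(n,p)/(2e\log\min(n,p))\rfloor$ of Leung and Chan, $R(n,k)\le1/2+o(1)$.*

One might instead count distinct pairs and ignore how often each has appeared. Taking $\gamma$ arbitrarily large in theorem 2 gives the following.

**Corollary 2.** *No local rule stores each of the $\lceil\log^6n\rceil$ most recent distinct pairs, under every schedule, with probability bounded away from zero.*

## 4 Conclusion

When random library pairs may recur under any schedule fixed in advance, the longest span that local learning can guarantee with reliability $\rho\in(1/2,1)$ is

$$n^{1/(2\rho)+o(1)}.$$

A forgetting constant and a shared random gain attain this exponent, and neither hidden states nor nonlinear updates improve it. Deterministic local rules are limited to $n^{1/2+o(1)}$ at every such reliability. The $n/\log n$ guarantee of forgetting learning therefore cannot be extended to arbitrary repetition without giving up locality.

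The results are asymptotic, and the probabilities refer to each pair separately. We have not determined the factors hidden in $n^{o(1)}$.
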